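\documentclass[10pt]{article}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[letterpaper,textheight=8.7in,textwidth=6.4in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\sP}{\mathbb{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\gS}{\mathcal{S}}
\newcommand{\gA}{\mathcal{A}}
\newcommand{\gX}{\mathcal{X}}
\newcommand{\gK}{\mathcal{K}}
\newcommand{\gQ}{\mathcal{Q}}
\newcommand{\bigo}{\mathcal{O}}
\newcommand{\Regret}{\mathrm{Regret}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Mem}{\mathrm{Mem}}
\newcommand{\hP}{\hat P}
\newcommand{\tP}{\tilde P}
\newcommand{\tV}{\tilde V}
\newcommand{\uV}{\overline V}

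\begin{document}

\title{The Space Complexity of Reinforcement Learning\\ in Factored Markov Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how much memory a learner needs to act well in an episodic factored Markov decision process (FMDP) with known structure and rewards. For every structure whose components are bit strings, and every small target regret $\epsilon$ per episode, an explicit minimum cut formula gives the answer up to log factors and a polynomial in the horizon. The formula selects the cheapest of three options: a table of state values, a transition model compressed to $\epsilon^{-2}$ numbers per row, or a hybrid that is model-free on one side of a cut and model-based on the other. In the worst case over structures with scope size $J$ and component size $W$, we also find the exact power of the horizon $H$. With $M$ bits, the minimax regret over a long run of $T$ steps is $\tilde\Theta(T\min\{1,\sqrt{HJ/M}\})$ until $M$ reaches the model size $JW$, where it falls to $\tilde\Theta(\sqrt{HJT})$. The algorithm that attains this tradeoff stores a short list of multiplicative corrections in place of a model.
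\end{abstract}

\section{Introduction}

A reinforcement learning (RL) agent has to decide what to remember about its environment. A model-based agent keeps an estimate of the transition function. In a Markov decision process (MDP) with $S$ states, $A$ actions and horizon $H$, this takes $S^2A$ numbers. A model-free agent keeps only values or a policy. The standard formal version of this distinction is about space: an algorithm is \emph{model-free} if it uses asymptotically less memory than the model would occupy~\citep{strehl,jin}.

In nonfactored MDPs the model can be dispensed with. Q-learning keeps $\bigo(SAH)$ numbers, and its regret is within a polynomial in $H$ of the optimum~\citep{jin}.

\textbf{Background and our focus.}
In a \emph{factored MDP} (FMDP) the state has $m$ components that move independently given the current state and action~\citep{kearns,osband}. Component $i$ takes $S_i$ values and depends on a scope that takes $X[I_i]$ values. The model therefore has $N=\sum_i X[I_i]S_i$ entries. Tian, Qian and Sra~\citep{tian} proved that a model-based algorithm, F-EULER, has regret $\tilde\bigo(\sum_i\sqrt{HX[I_i]T})$ over $T$ steps, and that this is optimal for many structures. They proposed model-free algorithms for FMDPs as a direction for further work, and they showed that lower bounds depend delicately on the structure. We study the quantitative question behind both observations: \emph{given a structure and an accuracy, how many bits must a learner keep?}

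\textbf{Main difficulty.}
Neither the size of the model nor the size of a value table is the answer in general. There are structures where the first is of order $W^2$, the second is of order $W^3$, and the truth is of order $W$. A lower bound for all structures must account for every way of mixing the two kinds of storage.

For upper bounds, the hard regime is the one in which the learner can keep fewer than $S_i$ samples of a row of the model. The empirical row is then far from the true row in $L_1$ distance, and the cross-component bonus of~\citep{tian} can exceed $H$. Moreover, the value function is computed from the stored samples and may overfit them. This error is usually a lower-order term, but here it does not vanish with time, because the sample does not grow.

\textbf{Our contributions.}
Our first result characterizes the space complexity of each structure (Theorem~\ref{thm:space}). Suppose that component sizes are powers of two and that some component depends on the action. Up to log factors and a factor $H^3$, the memory that is necessary and sufficient for regret $\epsilon$ per episode is
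\[
\min\Bigl\{\;S,\quad
\min_{\emptyset\ne C\subseteq[m]}\Bigl(X\bigl[\textstyle\bigcup_{i\in C}I_i\bigr]\prod_{j\notin C}S_j+\sum_{j\notin C}X[I_j]S_j\Bigr),\quad
\sum_{i}X[I_i]\min\{S_i,\epsilon^{-2}\}\Bigr\}.
\]
The middle term is the cost of being model-free on the components in $C$ and model-based on the rest. In particular, the formula tells which structures admit model-free learning (Corollary~\ref{cor:free}).

Our second result is the minimax tradeoff between memory and regret, including the dependence on $H$ (Theorem~\ref{thm:tradeoff}). Over structures with component sizes at most $W$ and scope sizes at most $J$, the best regret with $M\le JW/5$ bits is
\[
\tilde\Theta\bigl(T\min\{1,\sqrt{HJ/M}\}\bigr)
\]
once $T$ exceeds a polynomial in $H$ and $M$. This is the regret per step that the unconstrained rate $\sqrt{HJT}$ gives at $T=M$. In this sense one bit of memory is worth about one observed transition, however cleverly it is used, until the whole model fits.

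The upper bounds come from two algorithms, F-TABLE and F-LEDGER. The lower bound for a given structure comes from a matching that is dual to the minimum cut.

\subsection{Related work}

\textbf{Regret in FMDPs.}
Osband and Van Roy~\citep{osband} gave regret bounds that scale with the scopes. These were sharpened in~\citep{tian,chen} and extended to unknown structure in~\citep{rosenberg}. All of these algorithms keep the full empirical model. We use the setting of~\citep{tian}, and our treatment of one component at a time is a sampled form of their inverse telescoping.

\textbf{Model-based versus model-free learning.}
Sun et al.~\citep{sun} proved an exponential separation in FMDPs under a different definition, in which a model-free learner sees states only through a given class of value functions. Allender et al.~\citep{allender} gave conditional lower bounds on the circuit size of good policies. Neither result bounds memory. Richens et al.~\citep{richens} showed that a model can be extracted from an agent that succeeds on a rich family of goals. Harwood et al.~\citep{harwood} showed that an optimal policy of a nonfactored MDP carries $S\log A$ bits about the environment, which corresponds to the first term of our formula. Learning with bounded memory has also been studied for bandits~\citep{liau} and experts~\citep{srinivas}. We know of no earlier matching bounds for FMDPs.

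\textbf{Techniques.}
F-TABLE combines the slowly decreasing values of Delayed Q-learning~\citep{strehl}, the testing of one action at a time~\citep{liau}, afterstates~\citep{sutton}, and an error recursion like that of~\citep{jin}. F-LEDGER explores like R-max~\citep{brafman,kearns}. Representing a distribution by the tests on which it was corrected is familiar from boosting and privacy~\citep{ttv,hardt}. Our count of the corrections is a description-length argument in the spirit of~\citep{moser,dwork}. A related union bound over executions appears in~\citep{zhang}. The lower bounds end with the standard entropy argument for the index problem~\citep{nayak}.

\section{Preliminaries and problem formulation}

\subsection{Factored MDPs}

We use the \emph{normal} structures of~\citep{tian}. The state-action space is $\gX=\gS\times\gA=\gX_1\times\dots\times\gX_n$, where each $\gX_j$ has $X_j\ge2$ elements. The first $m$ factors are the state components $\gS_i=\gX_i$, of sizes $S_i$. The others are action components. We write $S$, $A$ and $X=SA$ for the sizes of $\gS$, $\gA$ and $\gX$. For $I\subseteq[n]$, the restriction of $x=(s,a)$ to $I$ is $x[I]$, and it takes $X[I]=\prod_{j\in I}X_j$ values.

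A \emph{structure} $\sigma$ consists of these sets and of scopes $I_1,\dots,I_m\subseteq[n]$. It is \emph{controlled} if some scope contains an action component, and \emph{dyadic} if every $X_j$ is a power of two. An FMDP with structure $\sigma$ has an unknown stationary transition function
\[
P(s'\mid x)=\prod\nolimits_{i=1}^m P_i(s'[i]\mid x[I_i])
\]
and a known reward $R:\gX\to[0,1]$. As in the known-reward case of~\citep{tian}, $R$ need not be factored.

The learner plays $K$ episodes of $H$ steps, and $T=KH$. The initial states $s_{k,1}$ form an arbitrary fixed sequence that is not known to the learner. Let $V^\pi_h$ be the value of a policy $\pi$, and let $V_h^*$, $Q_h^*$ and $\pi^*$ be the optimal values and an optimal policy. We measure the expected regret
\[
\Regret(K)=\E\sum\nolimits_{k=1}^K\Bigl(V_1^*(s_{k,1})-\sum\nolimits_{h=1}^H R(x_{k,h})\Bigr).
\]

\textbf{Notation.}
A \emph{row} is a pair $\rho=(i,u)$, where $u$ is a value of $x[I_i]$, and $P(\rho)=P_i(\cdot\mid u)$. The rows of $x$ are the $m$ pairs $(i,x[I_i])$. We write $P_i(x)$ for $P_i(\cdot\mid x[I_i])$, $P_U(x)$ for the product over $i\in U$, and $\ip{p}{f}$ for the mean of $f$ under $p$. Throughout,
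\[
L=3\log(3mSXT).
\]
The symbols $\bigo$ and $\Omega$ hide absolute constants. A tilde also hides log factors. Following~\citep{tian}, these include the number of components, which is at most $\log_2X$.

\subsection{Learning with bounded memory}

\begin{definition}[$M$-bit learner]
An $M$-bit learner knows $\sigma,R,H,K$ and the current time $(k,h)$. It has a memory $\omega\in\{0,1\}^M$, initially zero. In state $s$ it draws an action $a$ from a distribution determined by $(\omega,s)$. After seeing the next state $s'$, it draws a new memory from a distribution determined by $(\omega,s,a,s')$.
\end{definition}

We charge for the information carried from one step to the next. We do not charge for time or scratch space within a step, since the algorithms of~\citep{tian} already plan over the whole state space. For example, F-EULER is an $\bigo(NL)$-bit learner, because it can recompute its policy from its counts. Define
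\[
\Reg(\sigma,H,K,M)=\sup_R\ \inf_{M\text{-bit learners}}\ \sup_{P,\,(s_{k,1})}\Regret(K).
\]
The \emph{space complexity} $\Mem(\sigma,H,\epsilon)$ is the least $M$ with $\limsup_{K\to\infty}\Reg(\sigma,H,K,M)/K\le\epsilon$. If $\sigma$ is not controlled, maximizing $R$ at each step is optimal and the space complexity is zero.

\begin{definition}[Width]\label{def:width}
A \emph{cut} is a nonempty set $C\subseteq[m]$. With $I_C=\bigcup_{i\in C}I_i$ and $\nu\in[1,\infty]$, let
\[
F(C)=X[I_C]\prod_{j\notin C}S_j,\qquad
B(C)=F(C)+\sum_{j\notin C}X[I_j]S_j,\qquad
N(\nu)=\sum_{i=1}^mX[I_i]\min\{S_i,\nu\}.
\]
The \emph{width} of $\sigma$ at resolution $\nu$ is $\mu(\nu)=\min\{S,\ \min_CB(C),\ N(\nu)\}$.
\end{definition}

Thus $N(1)$ is the number of rows and $N(\infty)=N$ is the size of the model. To see that proper cuts matter, let components $1,2,3$ have size $W$, let components $4,5$ be binary, and let component $6$ be a binary action. Take
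\[
I_1=\{1,6\},\qquad I_2=I_3=\{1\},\qquad I_4=\{2,4\},\qquad I_5=\{3,5\}.
\]
This is a controlled chain with two noisy outputs, each watched by an alarm. Here $S=4W^3$, $B([m])=8W^3$ and $N=4W^2+8W$, whereas $B(\{1,2,3\})=16W$.

\section{F-TABLE and regret bounds}

Our first algorithm attains the first two terms of the width. It keeps a table of \emph{cells} $(h,z)$. Each cell holds an optimistic \emph{level} $v_h(z)$ and tests its $A_0$ \emph{options} one at a time. When every option has been shown to be worth less than $v_h(z)-\eta$, the level drops by $\eta$. There are two modes, and in both $\uV_{H+1}=0$.

\textbf{State mode.}
Here $z$ is a state, the options are the $A_0=A$ actions, and $\uV_h(s)=v_h(s)$. There are $Z=S$ cells for each $h$.

\textbf{Cut mode.}
Fix a cut $C$ and let $U=[m]\setminus C$. Think of a transition as drawing $s'[U]$ first and $s'[C]$ second. Between the two draws, the future depends only on
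\[
z=(x[I_C],\,s'[U]),
\]
which takes $Z=F(C)$ values. The algorithm learns a model of the first draw and a table for the second, with $A_0=1$. For $j\in U$, let $n_j(x)$ be the number of visits to the row $(j,x[I_j])$ in earlier episodes. Let $\hP_j(x)$ be the empirical distribution of their outcomes, or the uniform distribution if there are none. Set
\begin{equation}\label{eq:cutvalue}
\begin{aligned}
\uV_h(s)&=\min\Bigl\{H-h+1,\ \max_{a}\bigl[R(x)+\ip{\hP_U(x)}{v_h(x[I_C],\cdot)}+b(x)\bigr]\Bigr\},\qquad x=(s,a),\\
b(x)&=H\sum\nolimits_{j\in U}\sqrt{2S_jL/\max\{1,n_j(x)\}}.
\end{aligned}
\end{equation}

\begin{algorithm}[htbp]
\caption{\texttt{F-TABLE}, with $\eta=L\sqrt{H^3ZA_0/K}$}\label{alg:table}
\begin{algorithmic}[1]
\State Give each cell $(h,z)$ the level $H-h+1$, the option $o=1$, and counters $t=t'=0$
\For{episode $k=1,\dots,K$ and step $h=1,\dots,H$}
\If{in state mode}
\State Let $z=s_h$, play the current option of $(h,z)$, and let $y=R(x_h)+\uV_{h+1}(s_{h+1})$
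\Else
\State Play a maximizer in~\eqref{eq:cutvalue}, and let $z=(x_h[I_C],s_{h+1}[U])$ and $y=\uV_{h+1}(s_{h+1})$
\EndIf
\State In cell $(h,z)$, increment $t$, and increment $t'$ with probability $y/H$
\If{$Ht'/t+H\sqrt{L/t}<v_h(z)-\eta$}
\State Reset $t=t'=0$. If $o<A_0$, increment $o$. Otherwise set $o=1$ and lower $v_h(z)$ by $\eta$
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Memory and regret of F-TABLE]\label{thm:table}
For every structure, F-TABLE in state mode uses $\bigo(HSL)$ bits and has regret $\bigo(H^2L\sqrt{SAT})$. In cut mode it uses $\bigo(HB(C)L)$ bits and has regret $\bigo(H^2L\sqrt{B(C)T})$.
\end{theorem}

\section{F-LEDGER and regret bounds}

Our second algorithm attains the third term of the width. Fix an integer $\nu\ge1$, and set
\[
\kappa=2L/\nu,\qquad \alpha=\sqrt{m\kappa/H}.
\]
We assume $\alpha H\le1/20$. Otherwise the bound in Theorem~\ref{thm:ledger} exceeds $T$, and the algorithm may play arbitrarily.

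\textbf{Samples.}
Call component $i$ and its rows \emph{small} if $S_i\le\nu$, and \emph{large} otherwise. For a small row, the algorithm keeps the histogram of its first $\nu^3$ outcomes. The row is \emph{ready} once all of them have arrived. The outcomes of a large row $\rho$ are split into consecutive \emph{batches} of size $\nu$. The algorithm keeps only the batch in progress and the latest complete batch, whose empirical distribution is $\hP(\rho)$. The row is ready if it has a complete batch and the latest one has not been marked as \emph{spent}.

\textbf{Values and tests.}
The algorithm plans with a factored model $\tP$ and a set $\gK$ of \emph{known} rows. Let $\tV_{H+1}=0$ and $\tV_h(s)=\max_a\tilde Q_h(s,a)$, where
\[
\tilde Q_h(x)=\begin{cases}R(x)+\ip{\tP(x)}{\tV_{h+1}}&\text{if all rows of $x$ are in $\gK$,}\\ H-h+1&\text{otherwise.}\end{cases}
\]
We reveal the next state $w=(w_1,\dots,w_m)$ one component at a time. Let $\tV_{h,i}(x,w_{1:i})$ be the mean of $\tV_{h+1}(w)$ when $w_{1:i}$ is fixed and each later $w_j$ is drawn from $\tP_j(x)$. A \emph{test} is a tuple $\tau=(h,x,i,w_{1:i-1},\pm)$ with $i$ large. Its row is $\rho=(i,x[I_i])$, and it defines two functions on $\gS_i$:
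\[
g_\tau=\tV_{h,i}(x,w_{1:i-1},\cdot),\qquad f_\tau=\pm\alpha\bigl(g_\tau-\ip{\tP(\rho)}{g_\tau}\bigr).
\]
Note that $|f_\tau|\le1/20$. These functions have $S_i$ entries, but given $(\tP,\gK)$ they are specified by $\tau$, which takes only $\bigo(L)$ bits.

\textbf{The ledger.}
The model $\tP$ is never stored. The algorithm stores a list of entries, the \emph{ledger}, and recovers $(\tP,\gK)$ by replaying it from uniform rows and $\gK=\emptyset$. There are two kinds of entries.
\begin{itemize}
\item $\mathtt{admit}(\rho)$ adds $\rho$ to $\gK$. If $\rho$ is small, it also sets $\tP(\rho)$ to the normalized histogram of $\rho$.
\item $\mathtt{correct}(\tau)$ computes $f_\tau$ from the current $(\tP,\gK)$, multiplies the row $\tP(\rho)$ of $\tau$ entrywise by $1+f_\tau$, and removes $\rho$ from $\gK$.
\end{itemize}
A corrected row is again a distribution, since $f_\tau$ has mean zero under $\tP(\rho)$.

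\begin{algorithm}[htbp]
\caption{\texttt{F-LEDGER}}\label{alg:ledger}
\begin{algorithmic}[1]
\For{episode $k=1,\dots,K$}
\State Play the greedy policy $\pi_k$ of $\tilde Q$, adding the outcomes to the histograms and batches
\State Append $\mathtt{admit}(\rho)$ for every ready row $\rho\notin\gK$
\While{some test $\tau$ with row $\rho\in\gK$ has $\ip{\hP(\rho)}{f_\tau-3f_\tau^2}>2\kappa$}
\State Append $\mathtt{correct}(\tau)$ and mark the latest complete batch of $\rho$ as spent
\EndWhile
\EndFor
\Statex If the ledger would ever exceed $3N(\nu)$ entries, give up and play arbitrarily from then on.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Memory and regret of F-LEDGER]\label{thm:ledger}
For every structure and every integer $\nu\ge1$, F-LEDGER uses $\bigo(N(\nu)L)$ bits and satisfies
\[
\Regret(K)\le30\,T\sqrt{mHL/\nu}+10H\nu^3N(\nu)^2.
\]
\end{theorem}

Since $N(\nu)\le\nu\sum_iX[I_i]$, the lengths $S_i$ of the rows enter these bounds only through $L$.

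\section{Proof sketch}

We outline the analysis of F-LEDGER, which contains the main new ideas. Theorems~\ref{thm:table} and~\ref{thm:ledger} are proved in full in Appendices~\ref{app:table} and~\ref{app:ledger}.

\textbf{Why the ledger is short.}
Suppose that a batch is accurate for the test that it fails. Then the correction lowers $\mathrm{KL}(P(\rho)\,\|\,\tP(\rho))$ by at least $\kappa$, which can happen only $(\log S_i)/\kappa$ times. The test, however, is chosen after seeing the batch. The key point is that the test functions depend on the batches only through the ledger. In a union bound over all ledgers each entry costs $L$ in the exponent, while each correction spends a new independent batch and gains $\nu\kappa=2L$. So the corrections make progress on average, even if some of them are mistaken.

\textbf{The mechanism of optimism.}
A known row may have an old batch that is inaccurate for the current tests. It still satisfies
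\[
\ip{\tP(\rho)}{g_\tau}\ge-\tfrac1{9\alpha}\log\ip{\hP(\rho)}{e^{-9\alpha g_\tau}}-4\kappa/\alpha,
\]
simply because it passes them. The right side is monotone in $g_\tau$. By induction we may replace $g_\tau$ by a fixed function, a risk-averse value of $\pi^*$, for which ordinary concentration applies.

\textbf{Regret bound.}
Rows that the learner actually visits soon receive a batch that is independent of the current tests. This bounds $\tV$ from above by a risk-seeking value of $\pi_k$. Exponential averages compose along a trajectory, so the two risk adjustments cost only $\bigo(\alpha H^2)$ for the whole episode. The $mH$ single-component draws cost $\bigo(mH\kappa/\alpha)$. Our choice of $\alpha$ makes both equal to $\bigo(H\sqrt{mH\kappa})$.

\section{Lower bounds}

The next theorem shows that no other way of using memory improves substantially on the best of the three above.

\begin{theorem}[Lower bound for each structure]\label{thm:lb}
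Let $\sigma$ be controlled and dyadic, and let $H\ge2$ and $1\le\nu<\infty$. If $M\le\mu(\nu)/(20m)$, then for every $K$,
\[
\Reg(\sigma,H,K,M)\ge\frac{K}{30\sqrt{\nu(\log_2\nu+5)}}.
\]
\end{theorem}

The construction hides random signs in the Fourier coefficients of the rows of one component. The other components act as wires. They carry an address to the next step, where the reward reads the coefficient at that address. The number of address bits that can be carried is the size of a maximum matching, and K\"onig's theorem turns this into the cuts of Definition~\ref{def:width}.

A second construction obtains the right power of $H$. It needs only two actions and a very simple reward.

\begin{theorem}[Lower bound with the horizon]\label{thm:lbH}
Let $W\ge8$ and $J\ge16W$ be powers of two, and let $H\ge8$ and $1\le M\le JW/5$. There is a structure with two actions, at most $3\log_2J$ components, component sizes at most $W$ and scope sizes at most $J$, such that for every $K$,
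\[
\Reg(\sigma,H,K,M)=\Omega\Bigl(T\min\bigl\{1,\sqrt{HJ/M}\bigr\}\big/\sqrt{\log W}\Bigr).
\]
If $H\ge W$, the regret is at least $T/510$. Both bounds hold for a reward that depends on a single component of size five.
\end{theorem}

Combining the upper and lower bounds gives our main results.

\begin{theorem}[Space complexity]\label{thm:space}
There is an absolute constant $\epsilon_0>0$ such that, for every controlled dyadic structure, every $H\ge2$ and every $0<\epsilon\le\epsilon_0$,
\[
\Omega\Bigl(\frac{\mu(\epsilon^{-2})}{m\log(1/\epsilon)}\Bigr)\le\Mem(\sigma,H,\epsilon)\le\bigo\Bigl(\mu(\epsilon^{-2})\,mH^3\log^2\frac{XH}{\epsilon}\Bigr).
\]
\end{theorem}

The upper bound does not need $\sigma$ to be dyadic. For other sizes, the lower bound holds after rounding each size down to a power of two, which changes the width by a factor of at most $4^n$.

\begin{corollary}[When model-free learning is possible]\label{cor:free}
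Fix a controlled dyadic structure and $H\ge2$. Regret $\tilde\bigo(\sqrt T)$ is attainable with $\bigo(H\mu(\infty)L)$ bits, while with at most $\mu(\infty)/(20m)$ bits the minimax regret is linear in $T$. If $i\in I_i$ for every $i$, then $\mu(\infty)=\min\{S,N\}$.
\end{corollary}

So, up to these factors, a learner can use less space than the model exactly when the state space is smaller than the model or the structure has a narrow cut. For the self-dependent structures of~\citep[Theorem 6]{tian}, with dyadic sizes and $S\ge N$, F-EULER is optimal in memory as well as in regret.

\begin{theorem}[Minimax tradeoff between memory and regret]\label{thm:tradeoff}
Let $W,J,H,M$ be as in Theorem~\ref{thm:lbH}, and let $n\ge3\log_2J$ and $K\ge M^6$. Let $\Sigma$ be the class of structures with at most $n$ components, component sizes at most $W$ and scope sizes at most $J$. Then
\[
\Omega\Bigl(\frac1{\sqrt{\log W}}\Bigr)\le\frac{\sup_{\sigma\in\Sigma}\Reg(\sigma,H,K,M)}{T\min\{1,\sqrt{HJ/M}\}}\le\bigo\bigl(n^2\log(WH)\bigr).
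\]
\end{theorem}

With $\tilde\bigo(JW)$ bits one can run F-EULER, and for large $T$ the minimax regret over $\Sigma$ is then $\tilde\Theta(\sqrt{HJT})$~\citep[Corollary 3 and Theorem 6]{tian}. The regret therefore drops from $T\min\{1,\sqrt{H/W}\}$ to $\sqrt{HJT}$ while the memory grows by only log factors. All results of this section are proved in Appendix~\ref{app:lb}.

\section{Conclusion}

We have characterized the memory needed for RL in FMDPs by a minimum cut formula, and we have found the worst-case tradeoff between memory and regret. Three ways of storing experience suffice for every dyadic structure and accuracy: a table of state values, a table and a model separated by a cut, and a compressed model.

Several questions remain. The formula takes the worst case over known rewards, and restricting the reward to given scopes may lower it for particular structures. When the width is much smaller than the model, we obtain $\sqrt T$ regret but not the unconstrained minimax rate, and we do not know whether that rate needs more memory. Finally, we have not optimized the condition $K\ge M^6$, and our algorithms are not computationally efficient.

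\newpage
\appendix

\section{Regret analysis of F-TABLE}\label{app:table}

Here and in Appendix~\ref{app:ledger} we generate the transitions from \emph{tapes}. Each row $\rho$ has its own infinite sequence of independent draws from $P(\rho)$, and the $t$th visit to $\rho$ reads the $t$th draw. Unread draws are independent of the history.

The \emph{true value} of a cell is $v_h^*(s)=V_h^*(s)$ in state mode, and
\[
v_h^*(x[I_C],s'[U])=\E_{s'[C]\sim P_C(x)}V_{h+1}^*(s')
\]
in cut mode. The true value of an option is $Q_h^*(s,a)$ in state mode and $v_h^*(z)$ in cut mode. In both modes, $v_h^*(z)$ is the largest true value of an option of the cell.

At step $(k,h)$, let $v_{k,h}$ be the level of the visited cell before the update, and let $e_{k,h}$ be this level minus the true value. Let $y_{k,h}\in[0,H]$ be the target $y$. Let $\tilde y_{k,h}=H$ if $t'$ is incremented, and $\tilde y_{k,h}=0$ otherwise. A \emph{trial} is the sequence of visits to a cell between two resets of its counters. Levels always lie in $[0,H]$, since a level is lowered only to a positive number.

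\subsection{Failure event}

Let $\bar y_{k,h}$ be the conditional mean of $\tilde y_{k,h}$ given the history up to the moment when the cell is determined. In cut mode this history includes $s_{k,h+1}[U]$ but not $s_{k,h+1}[C]$. The failure event is that one of the following is false.
\begin{enumerate}
\item[(A1)] For every trial and every $t$ up to its length, the sum of $\bar y-\tilde y$ over its first $t$ visits is at most $H\sqrt{Lt}$.
\item[(A2)] In cut mode, $\|\hP_j(x)-P_j(x)\|_1\le\sqrt{2S_jL/\max\{1,n_j(x)\}}$ in every episode, for all $j\in U$ and $x$.
\end{enumerate}
Label each trial by the time of its first visit, and pad its sequence of differences with zeros. By Lemma~\ref{lem:conc}(a) and a union bound, (A1) fails with probability at most $T^2e^{-2L}$. By Lemma~\ref{lem:conc}(b), (A2) fails with probability at most $2mXTe^{-L}$. The sum is at most $1/T$. Since $L_1$ distance is subadditive over product distributions, (A2) gives
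\begin{equation}\label{eq:bonus}
\bigl|\ip{\hP_U(x)-P_U(x)}{v_h(x[I_C],\cdot)}\bigr|\le b(x).
\end{equation}

\subsection{Upper confidence bound}

\begin{lemma}[Optimism]\label{lem:opt}
Outside the failure event, $v_h\ge v_h^*$ and $\uV_h\ge V_h^*$ at all times.
\end{lemma}

\begin{proof}
The first inequality implies the second. This is immediate in state mode. In cut mode it follows from~\eqref{eq:bonus} and the identity $Q_h^*(x)=R(x)+\ip{P_U(x)}{v_h^*(x[I_C],\cdot)}$.

The first inequality holds initially. Suppose that it has held so far, and that a trial ends at level $v$ after $t$ visits. Since $\uV_{h+1}\ge V_{h+1}^*$ throughout the trial, each of its $\bar y$ is at least the true value $q$ of the option under test. By (A1) and the stopping rule, $q\le Ht'/t+H\sqrt{L/t}<v-\eta$. The level is lowered to $v-\eta$ only after this has happened for every option, so it remains above the true value.
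\end{proof}

\subsection{Regret bounds (proof of Theorem~\ref{thm:table})}

\begin{lemma}[Cumulative shortfall]\label{lem:short}
Outside the failure event, for every $h$,
\[
\sum_k(v_{k,h}-\tilde y_{k,h})\le\frac1{2H}\sum_ke_{k,h}+4\eta K.
\]
\end{lemma}

\begin{proof}
Consider a trial with $t\ge1$ visits, finished or not. Its level $v$ and its excess $e\ge0$ are constant. The stopping rule did not fire in the first $t-1$ visits, and the last visit contributes at most $H$. So the sum of $v-\tilde y$ over the trial is at most
\[
t\eta+H\sqrt{Lt}+H\le t\eta+2H\sqrt{Lt}\le t\eta+\frac{t(e+\eta)}{2H}+\frac{2H^3L}{e+\eta},
\]
by the AM--GM inequality. A cell is visited at no more than $K$ different levels, with at most $A_0$ trials at each. The $j$th lowest of these levels has $e+\eta\ge j\eta$. Hence the sum of $1/(e+\eta)$ over the trials of one cell is at most $A_0(1+\log K)/\eta\le A_0L/\eta$. Summing over the $Z$ cells gives the bound $\frac1{2H}\sum_ke_{k,h}+2\eta K+2H^3L^2ZA_0/\eta$. The last term equals $2\eta K$.
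\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:table}]
A cell stores an option and three integers of size at most $K$, namely $t$, $t'$ and the number of times its level has dropped. In cut mode we also store two copies of the transition counts for $U$, one of them frozen during the episode. This gives the memory bounds.

Let $G_{k,h}=\sum_{h'\ge h}R(x_{k,h'})$, and let $\uV_{k,h}$ be $\uV_h$ at the start of episode $k$. Define
\[
\delta_h=\E\sum_k\bigl(\uV_{k,h}(s_{k,h})-G_{k,h}\bigr),\qquad
\gamma_h=\delta_{h+1}+\E\sum_k(v_{k,h}-y_{k,h}),\qquad
\beta_h=\E\sum_kb(x_{k,h}),
\]
with $b=0$ in state mode. In state mode $\gamma_h=\E\sum_k(v_{k,h}-G_{k,h})=\delta_h$, and in cut mode $\gamma_h=\E\sum_k(v_{k,h}-G_{k,h+1})$. No policy has a larger expected return than the optimal one, so in both modes $\E\sum_ke_{k,h}\le\gamma_h$.

We have $\E\tilde y_{k,h}=\E y_{k,h}$, and the failure event has probability at most $1/T$. Lemma~\ref{lem:short} therefore yields
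\[
\gamma_h\le\delta_{h+1}+\gamma_h/(2H)+4\eta K+2.
\]
In cut mode, \eqref{eq:cutvalue} and~\eqref{eq:bonus} show that, outside the failure event,
\[
\uV_{k,h}(s_{k,h})\le R(x_{k,h})+\ip{P_U(x_{k,h})}{v_h(x_{k,h}[I_C],\cdot)}+2b(x_{k,h}).
\]
The middle term has the same expectation as $v_{k,h}$. Thus $\delta_h\le\gamma_h+2\beta_h+1$ in both modes. Since $\delta_{H+1}=0$ and $(1-\frac1{2H})^{-H}\le2$, Lemma~\ref{lem:opt} and these two recursions give
\[
\Regret(K)\le\delta_1+1\le8H\eta K+4\sum\nolimits_h\beta_h+6H+1,\qquad\text{where } H\eta K=H^2L\sqrt{ZA_0T}.
\]

It remains to bound the bonuses in cut mode. At the $r$th visit to a row, its frozen count is at least $r-H$, which is at least $r/2$ when $r\ge2H$. By the Cauchy--Schwarz inequality,
\[
\sum_h\beta_h\le H\sum_{j\in U}\sqrt{2S_jL}\Bigl(2HX[I_j]+3\sqrt{X[I_j]T}\Bigr)
=\bigo\bigl(H^2B(C)\sqrt L+H\sqrt{mLB(C)T}\bigr).
\]
We have $m\le L$ and $Z\le B(C)$. We may also assume $B(C)\le T$, since otherwise the claimed bound is trivial. The theorem follows.
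\end{proof}

\section{Regret analysis of F-LEDGER}\label{app:ledger}

For $\lambda\ne0$ let $\psi_\lambda(p,g)=\lambda^{-1}\log\ip{p}{e^{\lambda g}}$. This quantity is monotone in $g$, and adding a constant to $g$ adds the same constant to it. It can be evaluated under a product distribution one factor at a time. For $\lambda>0$ and $g$ with values in $[0,H]$, Jensen's inequality and Lemma~\ref{lem:conc}(a) give
\begin{equation}\label{eq:psi}
\ip pg-\lambda H^2/8\le\psi_{-\lambda}(p,g)\le\ip pg\le\psi_\lambda(p,g)\le\ip pg+\lambda H^2/8.
\end{equation}
Define the risk-averse value of $\pi^*$ by $V^-_{H+1}=0$ and
\[
V_h^-(s)=R(x)+\psi_{-18\alpha}(P(x),V_{h+1}^-),\qquad x=(s,\pi^*(s,h)).
\]
Let $V^-_{h,i}(x,w_{1:i})=\psi_{-18\alpha}(P_{\{i+1,\dots,m\}}(x),V^-_{h+1}(w_{1:i},\cdot))$. For a test $\tau=(h,x,i,w_{1:i-1},\pm)$, put $g_\tau^-=V^-_{h,i}(x,w_{1:i-1},\cdot)$. These functions are deterministic, and $0\le V_h^-\le H-h+1$.

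\subsection{Failure event}

An \emph{annotated ledger} is any finite list of entries in which each correction is assigned one of the first $T$ batches on the tape of its row, with no batch assigned twice. Given the tapes of the small rows, every such list can be replayed, whether or not the algorithm could produce it. For its $j$th correction, let $f_j$ be the test function used in the replay, $P_j$ the true distribution of the row, and $\hP_j$ the empirical distribution of the assigned batch.

The failure event is that one of the following is false. In (B3) and (B4), $\tau$ is any test, $\rho$ is its row, and $\hP$ is the empirical distribution of any one of the first $T$ batches of $\rho$.
\begin{enumerate}
\item[(B1)] For every small row, the empirical distribution of its first $\nu^3$ draws is within $\kappa$ of the truth in $L_1$.
\item[(B2)] Every annotated ledger with $r$ entries has $\sum_j\ip{\hP_j}{f_j-3f_j^2}\le\sum_j\ip{P_j}{f_j-f_j^2}+r\kappa/2$.
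\item[(B3)] $\psi_{-9\alpha}(\hP,g_\tau^-)\ge\psi_{-18\alpha}(P(\rho),g_\tau^-)-\kappa/\alpha$.
\item[(B4)] If the first draw of the batch is read, and $f_\tau$ is computed from the ledger in force at that time, then $\ip{P(\rho)}{f_\tau-5f_\tau^2}\le\ip{\hP}{f_\tau-3f_\tau^2}+\kappa$.
\end{enumerate}

\begin{lemma}[Failure probability]
The failure event has probability at most $1/T$.
\end{lemma}

\begin{proof}
There are at most $mX$ rows, and at most $2mSXHT$ pairs of a test and a batch. Together these number at most $\Lambda=3mSXT^2$, and $\Lambda e^{-L}\le1/(9T)$. We use repeatedly that $\varphi=f-3f^2$ satisfies $\varphi^2\le2f^2$ when $|f|\le1/20$.

For (B1), note that $\sqrt{2S_iL/\nu^3}\le\sqrt{2L}/\nu\le\kappa$. By Lemma~\ref{lem:conc}(b), it fails with probability at most $2\Lambda e^{-L}$.

For (B2), condition on the tapes of the small rows and fix an annotated ledger with $r\ge1$ entries. The functions $f_j$ are then deterministic, and the assigned batches are independent. Lemma~\ref{lem:conc}(c) gives
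\[
\E\exp\Bigl(\nu\sum\nolimits_j\bigl(\ip{\hP_j}{f_j-3f_j^2}-\ip{P_j}{f_j-f_j^2}\bigr)\Bigr)\le1.
\]
By Markov's inequality, this ledger violates (B2) with probability at most $e^{-r\nu\kappa/2}=e^{-rL}$. There are at most $\Lambda^r$ annotated ledgers with $r$ entries. The total probability is at most $\sum_{r\ge1}(\Lambda e^{-L})^r\le2\Lambda e^{-L}$.

For (B3), let $\zeta$ be the multiple of $e^{-9\alpha g_\tau^-}$ that has mean one under $P(\rho)$, and let $v$ be its variance. Since $9\alpha H\le0.45$, we have $|\zeta-1|\le1$ and $v\le1$. Apply Lemma~\ref{lem:conc}(c) to $(\zeta-1)/3$. Except with probability $e^{-2L}$,
\[
\ip{\hP}{\zeta}\le1+v/3+3\kappa\le(1+3\kappa)\sqrt{1+v}=(1+3\kappa)\ip{P(\rho)}{\zeta^2}^{1/2}.
\]
Taking logarithms and dividing by $-9\alpha$ gives the inequality in (B3).

For (B4), condition on the history just before the batch is first read. This determines $f_\tau$ and leaves the batch independent. Lemma~\ref{lem:conc}(c), applied to $-(f_\tau-3f_\tau^2)$, gives the inequality except with probability $e^{-2L}$.

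By a union bound, (B3) and (B4) each fail with probability at most $\Lambda e^{-2L}$. The four probabilities sum to at most $6\Lambda e^{-L}\le1/T$.
\end{proof}

\subsection{Length of the ledger}

\begin{lemma}[Short ledger]\label{lem:length}
Outside the failure event, the algorithm never gives up.
\end{lemma}

\begin{proof}
Consider the first $r$ entries that the algorithm attempts to write, and suppose that $c$ of them are corrections. Each admission of a row, after its first, follows a correction of that row. Hence $r\le N(1)+2c$. No batch is spent twice, so assigning to each correction the batch that it spends gives an annotated ledger.

Let $Y$ be the number of large rows, and consider the sum of $\mathrm{KL}(P(\rho)\,\|\,\tP(\rho))$ over these rows. It starts at no more than $Y\log S\le YL$ and is never negative. Admissions leave it unchanged. The $j$th correction lowers it by $\ip{P_j}{\log(1+f_j)}\ge\ip{P_j}{f_j-f_j^2}$, an amount that may be negative. Every correction has $\ip{\hP_j}{f_j-3f_j^2}>2\kappa$, so (B2) gives
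\[
YL\ge\sum\nolimits_j\ip{P_j}{f_j-f_j^2}\ge2\kappa c-r\kappa/2\ge\kappa\bigl(c-N(1)/2\bigr).
\]
Therefore $c\le(\nu Y+N(1))/2\le N(\nu)$, and $r\le3N(\nu)$.
\end{proof}

\subsection{Upper confidence bound}

At the start of every episode the while loop has ended. So every test $\tau$ whose row $\rho$ is known satisfies
\begin{equation}\label{eq:pass}
\ip{\hP(\rho)}{f_\tau-3f_\tau^2}\le2\kappa.
\end{equation}
The next two lemmas concern the start of a fixed episode $k$. We use the inequalities $e^z\ge1+z+z^2/3$ for $z\ge-1$ and $\log(1-z)\ge-2z$ for $0\le z\le1/2$. We also use $\kappa\le(\alpha H)^2\le1/400$ and $mH\kappa/\alpha=\alpha H^2$. For a known small row and any $g$ with values in $[0,H]$, (B1) gives
\begin{equation}\label{eq:small}
|\ip{\tP(\rho)-P(\rho)}{g}|\le H\kappa\le\kappa/\alpha.
\end{equation}

\begin{lemma}[Approximate optimism]\label{lem:ledgeropt}
Outside the failure event, $V_1^*\le\tV_1+8\alpha H^2$.
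\end{lemma}

\begin{proof}
Fix $h,x,i,w_{1:i-1}$ such that $\rho=(i,x[I_i])$ is known. Let $g=\tV_{h,i}(x,w_{1:i-1},\cdot)$ and $g^-=V^-_{h,i}(x,w_{1:i-1},\cdot)$. We claim that, for any constant $d$,
\begin{equation}\label{eq:step}
g\ge g^--d\quad\Longrightarrow\quad\ip{\tP(\rho)}{g}\ge\psi_{-18\alpha}(P(\rho),g^-)-d-5\kappa/\alpha.
\end{equation}
For a small row this follows from~\eqref{eq:small} and~\eqref{eq:psi}. For a large row, let $f=\alpha(g-\ip{\tP(\rho)}{g})$. By~\eqref{eq:pass},
\[
\ip{\hP(\rho)}{e^{-9f}}\ge1-9\ip{\hP(\rho)}{f-3f^2}\ge1-18\kappa.
\]
Taking logarithms gives $\ip{\tP(\rho)}{g}\ge\psi_{-9\alpha}(\hP(\rho),g)-4\kappa/\alpha$. Monotonicity and (B3) now give~\eqref{eq:step}.

The conclusion of~\eqref{eq:step} says that $\tV_{h,i-1}\ge V^-_{h,i-1}-d-5\kappa/\alpha$ at $(x,w_{1:i-1})$. Suppose that $\tV_{h+1}\ge V^-_{h+1}-d$ with $d\ge0$, and let $x=(s,\pi^*(s,h))$. If all rows of $x$ are known, applying~\eqref{eq:step} for $i=m,\dots,1$ gives $\tilde Q_h(x)\ge V_h^-(s)-d-5m\kappa/\alpha$. Otherwise $\tilde Q_h(x)=H-h+1\ge V_h^-(s)$. By backward induction, $\tV_1\ge V_1^--5\alpha H^2$.

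Finally, $V_1^-(s)=-(18\alpha)^{-1}\log\E e^{-18\alpha G}$, where $G\in[0,H]$ is the return of $\pi^*$ from $s$. By~\eqref{eq:psi}, $V_1^-\ge V_1^*-\frac94\alpha H^2$.
\end{proof}

\subsection{Regret bounds (proof of Theorem~\ref{thm:ledger})}

An \emph{epoch} is a maximal run of episodes played with the same ledger. At the start of an episode, call a row \emph{trusted} if it is known and either it is small or its latest complete batch was read entirely during the current epoch. Call the episode \emph{bad} if it visits a row that was not trusted at its start. Let $p_k$ be the probability that episode $k$ is bad, given the earlier episodes.

\begin{lemma}[Accuracy]\label{lem:acc}
Outside the failure event, $\tV_1(s_{k,1})\le V_1^{\pi_k}(s_{k,1})+8\alpha H^2+Hp_k$.
\end{lemma}

\begin{proof}
Let $\rho$, $g$ and $f$ be as in the previous proof, and suppose that $\rho$ is trusted. We claim that
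\begin{equation}\label{eq:step2}
\ip{\tP(\rho)}{g}\le\psi_{15\alpha}(P(\rho),g)+6\kappa/\alpha.
\end{equation}
For a small row this follows from~\eqref{eq:small} and~\eqref{eq:psi}. For a large row, the ledger has not changed since its latest complete batch began. Thus (B4) and~\eqref{eq:pass}, for the test function $-f$, give $\ip{P(\rho)}{f+5f^2}\ge-3\kappa$. Hence
\[
\ip{P(\rho)}{e^{15f}}\ge1+15\ip{P(\rho)}{f+5f^2}\ge1-45\kappa,
\]
and taking logarithms proves~\eqref{eq:step2}.

Let $V^+_{H+1}=0$, and let $x=(s,\pi_k(s,h))$. Set $V_h^+(s)=R(x)+\psi_{15\alpha}(P(x),V^+_{h+1})$ if all rows of $x$ are trusted, and $V_h^+(s)=H-h+1$ otherwise. In the first case, applying~\eqref{eq:step2} to each component gives $\tV_h(s)\le R(x)+\psi_{15\alpha}(P(x),\tV_{h+1})+6m\kappa/\alpha$. In the second case $\tV_h(s)\le V_h^+(s)$. By backward induction, $\tV_1\le V_1^++6\alpha H^2$.

Now $V_1^+(s_{k,1})=(15\alpha)^{-1}\log\E e^{15\alpha G^+}$, where $G^+\in[0,H]$ is the return of $\pi_k$ with all rewards from the first untrusted visit onward replaced by one. We have $\E G^+\le V_1^{\pi_k}(s_{k,1})+Hp_k$. By~\eqref{eq:psi}, $V_1^+(s_{k,1})\le\E G^++\frac{15}8\alpha H^2$.
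\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ledger}]
A small row takes $\bigo(S_iL)$ bits and a large row takes $\bigo(\nu L)$ bits. The ledger has at most $3N(\nu)$ entries of $\bigo(L)$ bits each. This proves the memory bound.

We count the bad episodes played before the algorithm gives up. A small row is responsible for at most $\nu^3$ of them. Suppose that a large row has been visited in $2\nu$ earlier episodes of the current epoch. Then its latest complete batch lies within the epoch. That batch is not spent, because spending it would have changed the ledger. Every ready row is known at the start of an episode, so this row is trusted. There are at most $3N(\nu)+1$ epochs. Hence the number of bad episodes is always at most
\[
\nu^3N(1)+2\nu N(1)\bigl(3N(\nu)+1\bigr)\le9\nu^3N(\nu)^2.
\]
The same bound holds for the expected sum of the $p_k$ over the episodes played before giving up. The failure event adds at most one to the regret. Lemmas~\ref{lem:length}, \ref{lem:ledgeropt} and~\ref{lem:acc} now give
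\[
\Regret(K)\le16\alpha H^2K+9H\nu^3N(\nu)^2+1,
\]
and $16\alpha H^2K=16T\sqrt{2mHL/\nu}\le30T\sqrt{mHL/\nu}$.
\end{proof}

\section{Lower bounds for FMDPs}\label{app:lb}

Both constructions draw the FMDP and the initial states at random. By averaging, the resulting bound holds for some fixed choice of both.

\subsection{Hiding signs in a distribution}

For an integer $t\ge0$, $y\in\{0,1\}^t$ and $w=(w_0,\dots,w_t)\in\{0,1\}^{t+1}$, let
\[
\chi_y(w)=(-1)^{w_0+y_1w_1+\dots+y_tw_t},\qquad\Delta_t=\bigl(2^{t+1}(t+5)\bigr)^{-1/2}.
\]
Call a vector $\vartheta$ of $2^t$ signs \emph{admissible} if $|\sum_y\vartheta_y\chi_y(w)|\le1/\Delta_t$ for all $w$. The functions $\chi_y$ are orthonormal and have mean zero under the uniform distribution. So for admissible $\vartheta$,
\begin{equation}\label{eq:fourier}
p_\vartheta(w)=2^{-t-1}\Bigl(1+\Delta_t\sum\nolimits_y\vartheta_y\chi_y(w)\Bigr)\quad\text{is a distribution with}\quad\ip{p_\vartheta}{\chi_y}=\Delta_t\vartheta_y.
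\end{equation}

\begin{lemma}[Signs cannot be compressed]\label{lem:index}
Let $(\theta_u)$ be finitely many independent, uniformly random admissible vectors. Let $\gQ$ be a nonempty set of pairs $(u,y)$. Let $\omega$ be any random variable in $\{0,1\}^M$, where $M\le0.4|\gQ|$. Then any rules for guessing the signs $\theta_{u,y}$ from $\omega$ err with probability at least $1/10$, on average over $(u,y)\in\gQ$.
\end{lemma}

\begin{proof}
By Hoeffding's inequality and a union bound over $w_1,\dots,w_t$, a uniform sign vector is inadmissible with probability at most $2^{t+1}e^{-(t+5)}\le1/16$. The set $\gQ$ meets at most $|\gQ|$ of the vectors. So each value of the signs indexed by $\gQ$ has probability at most $(16/15)^{|\gQ|}2^{-|\gQ|}$, and their joint entropy is at least $0.9|\gQ|$ bits. Given $\omega$, it is at least $|\gQ|/2$ bits. Let $e\le1/2$ be the average error of the best rules. By subadditivity, Fano's inequality and concavity, the binary entropy of $e$ is at least $1/2$. Hence $e\ge1/10$.
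\end{proof}

\subsection{Cuts and matchings}

Let $F_i=\min_{C\ni i}F(C)$ and $\nu_i=\min\{S_i,\nu\}$, and define $D=\max_i\min\{X[I_i]\nu_i,\,F_i\}$.

\begin{lemma}[One cut suffices]\label{lem:cut}
$\min\{\min_CB(C),\,N(\nu)\}\le mD$.
\end{lemma}

\begin{proof}
Call $i$ \emph{heavy} if $X[I_i]\nu_i>D$. If no component is heavy, then $N(\nu)\le mD$. Otherwise take a heavy $i$ with the smallest $\nu_i$. By the definition of $D$, some cut $C\ni i$ has $F(C)\le D$. For $j\notin C$,
\[
X[I_i]S_j\le F(C)\le D<X[I_i]\nu_i.
\]
Thus $S_j<\nu_i\le\nu$, and so $\nu_j=S_j<\nu_i$. By the choice of $i$, component $j$ is not heavy, which means that $X[I_j]S_j\le D$. Hence $B(C)\le D+(m-1)D$.
\end{proof}

For a dyadic structure and a fixed $i$, form a bipartite graph. Its \emph{inputs} are the bits of $x$ in components outside $I_i$. Its \emph{outputs} are the bits of $s'[j]$ for $j\ne i$. An input is joined to a bit of $s'[j]$ when its component belongs to $I_j$.

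\begin{lemma}[Wires]\label{lem:match}
This graph has a matching of some size $q$ with $X[I_i]2^q\ge F_i$.
\end{lemma}

\begin{proof}
By K\"onig's theorem, the size $q$ of a maximum matching equals the size of a minimum vertex cover. Fix such a cover. Let $C$ consist of $i$ and of all $j$ that have an output bit outside the cover. The cover contains every input bit of the components in $I_C\setminus I_i$, and every output bit of the components outside $C$. Hence $2^q\ge X[I_C\setminus I_i]\prod_{j\notin C}S_j=F(C)/X[I_i]$.
\end{proof}

\subsection{Proof for each structure (Theorem~\ref{thm:lb})}

\begin{proof}
Fix a component $i$ that attains $D$, and take the matching of Lemma~\ref{lem:match}.

\emph{The answer bit.} We choose an action bit $b$ in one of two ways. In case 1, $I_i$ contains an action component, and $b$ is one of its bits. In case 2 it does not. Since $\sigma$ is controlled, we can then choose $b$ in the scope of some $j\ne i$. We also choose an output bit $b'$ of $j$, and delete the at most two matching edges that touch $b$ or $b'$.

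\emph{The address.} Keep exactly
\[
t=\max\bigl\{0,\min\{q-2,\ \log_2S_i-1,\ \lfloor\log_2\nu\rfloor\}\bigr\}
\]
of the remaining edges. Then $2^t\le\nu$, $2^{t+1}\le S_i$ and $X[I_i]2^t\ge D/4$. Let $y(x)\in\{0,1\}^t$ be the matched input bits, and let $y'(s')$ be the corresponding output bits. Let $u(x)$ consist of the bits of $x[I_i]$ other than $b$. The \emph{address} $(u(x),y(x))$ does not involve $b$, and it takes at least $D/8$ values.

\emph{Transitions.} Draw $(\theta_u)$ as in Lemma~\ref{lem:index}. The components other than $i$ are deterministic. They copy $y$ to $y'$, copy $b$ to $b'$ in case 2, and set their other bits to zero. The first $t+1$ bits of $s'[i]$, denoted by $w(s')$, are drawn from $p_\vartheta$. Here $\vartheta=(-1)^b\theta_{u(x)}$ in case 1, and $\vartheta=\theta_{u(x)}$ in case 2. The other bits of $s'[i]$ are zero. These transitions respect all scopes. Let $\Phi(s)=\chi_{y'(s)}(w(s))$ in case 1, and multiply this by $(-1)^{b'(s)}$ in case 2. By~\eqref{eq:fourier}, in both cases and for every $x$,
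\begin{equation}\label{eq:read}
\ip{P(x)}{\Phi}=(-1)^b\Delta_t\,\theta_{u(x),y(x)}.
\end{equation}

\emph{Reward.} Pair as many as possible of the action bits in the address with distinct state bits outside the address. Call an action \emph{allowed} at $s$ if each paired bit equals its partner and the other action bits in the address are zero. Both values of $b$ are allowed, and all allowed actions at $s$ give the same address, which we call the address of $s$. Its free coordinates are distinct state bits. Either every bit of the address is free, or every state bit is used. So the address of a uniform state is uniform on a set $\gQ$ with
\[
|\gQ|\ge\min\{S,D/8\}\ge\mu(\nu)/(8m),
\]
where we used Lemma~\ref{lem:cut}. Set $R(s,a)=(3+\Phi(s))/4$ if $a$ is allowed at $s$, and $R(s,a)=0$ otherwise. This reward does not depend on $\theta$.

\emph{Regret.} By~\eqref{eq:read} and backward induction,
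\[
V_h^*(s)=\frac{3+\Phi(s)}4+(H-h)\frac{3+\Delta_t}4.
\]
Indeed, for $h<H$, an allowed action with $(-1)^b=\theta_{u,y}$, where $(u,y)$ is the address of $s$, maximizes both the immediate reward and~\eqref{eq:read}. An allowed action with the other value of $b$ loses $\Delta_t/2$. An action that is not allowed loses at least $1/2\ge\Delta_t/2$.

Draw the initial states uniformly and independently. In episode $k$, regard $(-1)^b$ in the first action as a guess of the sign at the address of $s_{k,1}$. The state $s_{k,1}$ is independent of $\theta$ and of the memory $\omega$ at the start of the episode. Since $M\le0.4|\gQ|$, Lemma~\ref{lem:index} shows that the guess is wrong with probability at least $1/10$. The regret is therefore at least $K\Delta_t/20$, and $\Delta_t\ge(2\nu(\log_2\nu+5))^{-1/2}$.
\end{proof}

If $\sigma$ is not dyadic, apply the construction to the first $2^{\lfloor\log_2X_j\rfloor}$ values of each component. The extra state values never occur. The extra action values act like zero in the transitions and are never allowed. The proof is otherwise unchanged, which justifies the remark after Theorem~\ref{thm:space}.

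\subsection{Proof for the dependence on the horizon (Theorem~\ref{thm:lbH})}

\begin{proof}
Let $d$ be the least positive integer with $M\le0.4J2^d$. Since $M\le JW/5$, we have $2^{d+1}\le W$. Let $g=\min\{d,\lfloor\log_2H\rfloor\}\ge1$ and $t=d-g$. The action is a single bit $b$. The state has the following components.
\begin{itemize}
\item \emph{The address.} These are $\log_2J+d$ binary components that never change. They form three strings $u$, $\ell^\circ$ and $y$, of lengths $\log_2J$, $g$ and $t$.
\item \emph{The sample.} This is one component $(\ell,w)\in\{0,1\}^g\times\{0,1\}^{t+1}$, with scope $u$. At each step $\ell$ is drawn uniformly, and then $w$ is drawn from $p_{\theta_{u,\ell}}$. The vectors $\theta_{u,\ell}$ are as in Lemma~\ref{lem:index}.
\item \emph{The wires.} These are $d+1$ binary components. Their next values are the $g$ bits of $\ell\oplus\ell^\circ$, followed by $w_0,y_1w_1,\dots,y_tw_t$. Each reads the sample and at most one address bit.
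\item \emph{The flag.} It takes the values start, guess$_0$, guess$_1$, win and lose, and it reads itself, the action and the wires. From start it moves to guess$_b$. It stays there until the first $g$ wires are all zero. It then moves to win if the parity of the other wires equals the guessed bit, and to lose otherwise. The last two values are absorbing.
\end{itemize}
There are $\log_2J+2d+4\le3\log_2J$ components, including the action. All have size at most $W$, and all scopes have size at most $\max\{J,10W\}=J$. The reward is one when the flag is win, and zero otherwise.

Each episode starts with a uniform address, with the flag at start, with $\ell$ equal to the complement of $\ell^\circ$, and with all other bits zero. Only the first action $b$ matters. Let $h_0\ge2$ be the first step at which $\ell=\ell^\circ$. The flag is absorbed at step $h_0+2$. By~\eqref{eq:fourier}, it is absorbed at win with probability
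\[
\tfrac12\bigl(1+(-1)^b\Delta_t\theta_{u,\ell^\circ,y}\bigr),
\]
independently of $h_0$. A wrong first action therefore loses $\Delta_t\,\E\max\{0,H-h_0-1\}$.

Each step from the second on has $\ell=\ell^\circ$ with probability $2^{-g}\ge1/H$. Hence $h_0\le H/2+1$ with probability at least $1-e^{-1/3}\ge1/4$. In that case $H-h_0-1\ge H/4$, since $H\ge8$. So a wrong first action loses at least $\Delta_tH/16$. There are $J2^d$ addresses, and Lemma~\ref{lem:index} gives $\Regret(K)\ge T\Delta_t/160$.

If $t=0$, this is at least $T/510$. That case applies in particular when $H\ge W$. If $t>0$, then $2^g>H/2$, and $2^d<5M/J$ by the minimality of $d$. Thus $2^t<10M/(HJ)$. Since also $t\le\log_2W$, we obtain $\Delta_t=\Omega(\sqrt{HJ/(M\log W)})$.
\end{proof}

\subsection{Proofs of the matching bounds}

For the upper bounds we tune an algorithm for $K_0$ episodes and erase its memory after every $K_0$ episodes. The expected regret of each episode is nonnegative. So the regret over $K$ episodes is at most $\lceil K/K_0\rceil$ times the bound for $K_0$ episodes, in which $L$ is evaluated at $T=K_0H$.

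\begin{proof}[Proof of Theorem~\ref{thm:space}]
For the lower bound take $\nu=c/(\epsilon^2\log(1/\epsilon))$. If $c$ and then $\epsilon_0$ are chosen small enough, we have $1\le\nu\le\epsilon^{-2}$, and the bound of Theorem~\ref{thm:lb} is at least $2\epsilon K$. Hence $\Mem(\sigma,H,\epsilon)>\mu(\nu)/(20m)$. By Definition~\ref{def:width}, $\mu(\nu)\ge\nu\epsilon^2\mu(\epsilon^{-2})$.

For the upper bound take $K_0=\lceil(XH/\epsilon)^{c'}\rceil$ for a large absolute constant $c'$, so that $L=\bigo(\log(XH/\epsilon))$. The quantities $m$, $B(C)$ and $N$ are bounded by fixed powers of $X$. By Theorem~\ref{thm:table}, each mode of F-TABLE has regret at most $\epsilon K_0$, using $\bigo(HSL)$ or $\bigo(HB(C)L)$ bits. For F-LEDGER take $\nu=\lceil3600\,mH^3L/\epsilon^2\rceil$. Each of the two terms in Theorem~\ref{thm:ledger} is then at most $\epsilon K_0/2$. Since $N(\nu)\le\nu\epsilon^2N(\epsilon^{-2})$, the memory is $\bigo(mH^3L^2N(\epsilon^{-2}))$. We use whichever algorithm needs the least memory.
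\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:free}]
The lower bound is Theorem~\ref{thm:lb} with $\nu=\max_iS_i$. If $\mu(\infty)<N$, the upper bound is Theorem~\ref{thm:table}. If $\mu(\infty)=N$, use F-EULER with failure probability $1/T$. Its regret is $\tilde\bigo(\sum_i\sqrt{HX[I_i]T})$ for large $T$~\citep[Corollary 3]{tian}. Finally, if $i\in I_i$ for all $i$, then $C\subseteq I_C$, and so $B(C)\ge F(C)\ge S$ for every cut.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tradeoff}]
The lower bound is Theorem~\ref{thm:lbH}. For the upper bound take $K_0=M^6$. Since $X\le W^n$ and $M\le J^2\le2^n$, we have $L=\bigo(n\log(WH))$. By Theorem~\ref{thm:ledger}, F-LEDGER uses at most $c\,mJ\nu L$ bits for an absolute constant $c\ge1$. Write $\xi=\min\{1,\sqrt{HJ/M}\}$.

If $M<c\,mJL$, the trivial bound $T$ is already $\bigo(\sqrt{mL}\,T\xi)$. Otherwise take $\nu=\lfloor M/(c\,mJL)\rfloor$, so that $\nu\le M$ and $N(\nu)\le M$. The regret over $K_0$ episodes is at most $K_0H$, and it is also at most
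\[
\bigo\bigl(mL\,K_0H\sqrt{HJ/M}\bigr)+10HM^5.
\]
Here $HM^5=K_0H/M\le K_0H\xi$. Since $K\ge K_0$, the total regret is $\bigo(mLT\xi)=\bigo(n^2\log(WH)\,T\xi)$.
\end{proof}

\section{Concentration inequalities}

\begin{lemma}\label{lem:conc}
Let $\hat p$ be the empirical distribution of $t$ independent draws from a distribution $p$ on a set of size $Y$.
\begin{enumerate}
\item[(a)] A centered random variable $\zeta$ in an interval of length $H$ has $\E e^{\lambda\zeta}\le e^{\lambda^2H^2/8}$ for all $\lambda$. A sum of $t$ martingale differences, each conditionally in such an interval, exceeds $H\sqrt{Lt}$ with probability at most $e^{-2L}$.
\item[(b)] $\sP\bigl(\|\hat p-p\|_1>\sqrt{2YL/t}\bigr)\le2e^{-L}$.
\item[(c)] For a fixed function with $|\varphi|\le1$, $\E e^{t\ip{\hat p}{\varphi}}\le e^{t\ip{p}{\varphi+\varphi^2}}$. Hence, for $\kappa>0$, $\ip{\hat p}{\varphi}\le\ip{p}{\varphi+\varphi^2}+\kappa$ except with probability $e^{-t\kappa}$.
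\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) is Hoeffding's lemma and the Azuma--Hoeffding inequality. Part (b) follows from the bound $\sP(\|\hat p-p\|_1\ge z)\le2^Ye^{-tz^2/2}$ of~\citep{weissman}. For (c), the inequality $e^z\le1+z+z^2$ for $|z|\le1$ gives $\ip{p}{e^\varphi}\le e^{\ip{p}{\varphi+\varphi^2}}$. Raise this to the power $t$ and apply Markov's inequality.
\end{proof}

\end{document}
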